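# A projection-free algorithm for monotone variational inequalities on bounded sets in Banach spaces without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which geometry of a Banach space is needed to solve a normalized monotone variational inequality on a bounded convex set, up to gap $\varepsilon$, in a number of steps fixed in advance. For inverse-strongly-monotone operators none is needed: in every Banach space, $\exp(\exp(c/\varepsilon))$ operator evaluations and approximate linear minimizations suffice, with $c$ absolute. For operators that are monotone and Lipschitz continuous on a convex set with interior, and feasible sets accessed through approximate minimization, we characterize the spaces in which such a deterministic method exists. The condition involves only linear skew operators. It holds in spaces of type 2 and in self-adjoint parts of unital $C^*$-algebras, and for a Banach lattice it means that the dual has finite cotype. The main tool is an algorithm that reduces nonlinear problems to affine ones in an arbitrary norm.

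*Mathematics Subject Classification:* 47H05, 47J20, 46B20, 90C60.

*Keywords:* Variational inequality, inverse-strongly-monotone operator, Lipschitz continuity, skew operator, oracle complexity.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, let $C\subset E$ be nonempty, bounded, closed and convex, and let $A:C\to E^*$. The variational inequality for $C$ and $A$ asks for $x^*\in C$ with
$$\langle u-x^*,Ax^*\rangle\ge0,\qquad\forall u\in C.\tag{1.1}$$
In a nonreflexive space it may have no exact solution, even for constant $A$. We therefore put
$$V(x,b)=\sup_{u\in C}\langle x-u,b\rangle,\qquad x\in C,\ b\in E^*,$$
and call $x\in C$ an *$\varepsilon$-solution* if its *gap* $V(x,Ax)$ is at most $\varepsilon$.

**Definition 1.1.** An operator $A$ is *monotone* on a set if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y$ in that set. It is *$\alpha$-inverse-strongly-monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$. In that case it is also $1/\alpha$-Lipschitz.

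Iiduka and Takahashi [9] proved weak convergence of a gradient projection algorithm for inverse-strongly-monotone operators, under an extra condition on $A$ at the solutions. Nakajo [16] removed this condition and allowed monotone Lipschitz operators. Liu and Cui [14] replaced the second projection in his algorithms by a projection onto a half-space, and obtained weak convergence when the duality mapping is weakly sequentially continuous. Throughout this development, $E$ is 2-uniformly convex and uniformly smooth.

The known complexity bounds rely on geometry too. Nemirovski's mirror-prox method [17] needs a strongly convex distance-generating function. Arguments based on regret are similarly restricted, since polynomially decaying average regret on the unit ball forces a uniformly convex renorming [21]. For gradients, the Frank–Wolfe method works in any norm. For general monotone operators, the projection-free rates known to us use a Fenchel-type representation of $A$ [11], or curvature or polyhedrality of $C$ [3, 6, 8]. Two questions remain.

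**(Q1)** Does an inverse-strongly-monotone problem need any assumption on $E$?

**(Q2)** In exactly which spaces can inverse-strong-monotonicity be weakened to monotonicity and Lipschitz continuity?

We make them precise as follows.

**Definition 1.2.** A *problem* consists of a closed convex set $C$ with $0\in C$ and $\operatorname{diam}C\le1$, a convex set $U\supset C$, and an operator $A:U\to E^*$ with $\|A0\|\le1$. It belongs to

- *class (I)* if $A$ is 1-inverse-strongly-monotone on $U$, where $U=C$ is allowed;
- *class (L)* if $A$ is monotone and 1-Lipschitz on $U$, and $U$ has nonempty interior.

Other values of the constants reduce to these by translation and scaling.

**Definition 1.3.** A *method* is a deterministic rule that fixes a tolerance $\tau>0$, makes calls of two kinds adaptively, and returns a point of $C$.

- In an *evaluation* it names $x\in U$ and receives $Ax$.
- In a *minimization* it names a 1-Lipschitz function $\varphi:E\to\mathbb R$ and receives some $u\in C$ with $\varphi(u)\le\inf_C\varphi+\tau$.

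Other computations are not counted. A class is *uniformly solvable in $E$* if, for each $\varepsilon>0$, there are $n$ and a method that finds an $\varepsilon$-solution of every problem in the class with at most $n$ calls.

Minimizations include approximate projections onto $C$. Our answers to (Q1) and (Q2) use only linear functions $\varphi$ and evaluate $A$ only on $C$.

**Definition 1.4.** A linear operator $S:E\to E^*$ is *skew* if $\langle x,Sx\rangle=0$ for all $x$. For $n\ge2$, put
$$\sigma_n(E)=\sup\Big\{\min_{1\le i<j\le n}\langle x_i,Sx_j\rangle:\ S\text{ skew},\ \|S\|\le1,\ \|x_i\|\le1\Big\}.$$

This nonincreasing sequence is modelled on James's triangular criterion for superreflexivity [10]. We prove three main statements.

1. Class (I) is uniformly solvable in **every** Banach space, with a bound independent of the space (Theorem 3.4).
2. Class (L) is uniformly solvable in $E$ **if and only if** $\sigma_n(E)\to0$ (Theorem 3.5).
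3. If affine problems can be solved to gap $\varepsilon$ from $d$ values of accuracy $\eta\le\varepsilon$, then nonlinear problems of the same class can be solved to gap $3\varepsilon$ with $\lceil13d/\eta\rceil^{4d^2}$ evaluations (Theorem 3.2).

The third statement gives the positive parts of the first two. The bounds are very large, and their purpose is to decide solvability. No polynomial bound is possible in the first statement (Theorem 3.6). We do not treat the additional fixed point constraint of [14].

## 2. Preliminaries

Fix a problem of class (I) or (L), and let $Y$ be the linear span of $U$. In class (L) we have $Y=E$.

A linear map $M:Y\to E^*$ is *admissible* if it is monotone with $\|M\|\le1$ and, in class (I), also satisfies $\|My\|^2\le\langle y,My\rangle$. An affine map $By=b+My$ is *admissible* if $M$ is admissible and $\|By\|\le3$ on $C$.

We will use two elementary facts. The function $V(x,\cdot)$ is nonnegative and 1-Lipschitz. If $B$ is admissible, then $y\mapsto\langle y-u,By\rangle$ is convex for each $u$, and hence so is $y\mapsto V(y,By)$.

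The first lemma applies Lindenstrauss's technique for linearizing Lipschitz maps [13].

**Lemma 2.1.** *Suppose that $p(t)=x+\sum_{j=1}^rt_jw_j\in U$ for all $t\in[0,1]^r$. Then there is an admissible $M$ with*
$$Mw_i=\int_{[0,1]^r}\big[A(p(t)|_{t_i=1})-A(p(t)|_{t_i=0})\big]\,dt,\qquad 1\le i\le r.\tag{2.1}$$

*Proof.* Let $Z\subset U$ be a polytope containing $0$ and all $p(t)$. It has nonempty interior in its span $Y_Z$. Take a smooth probability density $\rho$ on $Y_Z$, compactly supported in that interior. For $0<s<1$, put
$$A_sy=\int A((1-s)y+sz)\rho(z)\,dz,\qquad y\in Z.$$
A change of variables shows that $A_s$ is the restriction of a smooth map on $Y_Z$. On $Z$ it is monotone and 1-Lipschitz. In class (I) it is 1-inverse-strongly-monotone, by Jensen's inequality. Its derivatives at points of $Z$ therefore satisfy the admissibility inequalities on $Y_Z$.

These inequalities survive averaging and pointwise weak* limits. So they hold for $\int DA_s(p(t))\,dt$, and integration in $t_i$ shows that this operator satisfies (2.1) with $A_s$ in place of $A$. Since $A_s\to A$ uniformly on $Z$, a pointwise weak* cluster point as $s\to0$ satisfies (2.1) itself. Finally, take a pointwise weak* cluster point as $Z$ increases. The spaces $Y_Z$ exhaust $Y$. □

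A sequence $v_1,\dots,v_d\in C$ is an *$\alpha$-chain* for $B$ if
$$\langle y-v_j,By\rangle\ge\alpha\qquad\text{for }2\le j\le d,\quad y\in\operatorname{conv}\{v_1,\dots,v_{j-1}\}.$$
The first estimate below is a variant of the logarithmic growth of triangular matrices in Hilbert space [12].

**Lemma 2.2.** *Let $v_1,\dots,v_d$ be an $\alpha$-chain for an admissible $B=b+M$, where $0<\alpha\le1$.*

(a) *Suppose that $\langle u,My\rangle=(Pu,Qy)$ for linear maps $P,Q$ from $Y$ into a Hilbert space, with $\|P\|\|Q\|\le\Gamma$. Then $\log_2d\le(9\Gamma+28)/\alpha$. In class (I) this applies with $\Gamma=1$.*

(b) *If $Y=E$ and $\sigma_n(E)<\alpha/2$, then $d<n^r$, where $r=\lceil160n/\alpha^2\rceil$.*

*Proof.* (a) Put $v_t=0$ for integers $t\notin[1,d]$. For a power of two $n\le d$, let
$$z_t=\frac{v_{t-n+1}+\dots+v_t}{n}\in C,\qquad T_n=\sum_{t\in\mathbb Z}\langle z_t-z_{t+n},Bz_t\rangle.$$
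The terms with $n\le t\le d-n$ are at least $\alpha$. At most $4n$ other terms are nonzero, and each is at least $-3$. Thus $T_n\ge\alpha d-14n$, and
$$\sum_nT_n\ge\alpha d\log_2d-28d.$$

The contribution of $b$ to $T_n$ telescopes, so $T_n=\sum_t(P(z_t-z_{t+n}),Qz_t)$. At frequency $\omega\in[-\pi,\pi]$, this bilinear expression in $(Pv_t)$ and $(Qv_t)$ has a Fourier multiplier of modulus
$$|1-e^{in\omega}|\left|\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\right|^2\le\min\Big\{n|\omega|,\frac{2\pi^2}{(n\omega)^2}\Big\}.$$
Splitting at $n|\omega|=3$, we see that the sum of these bounds over powers of two is at most $9$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_nT_n\le9\Gamma d$, which proves the estimate.

In class (I), the symmetric part
$$e(x,y)=\tfrac12\big(\langle x,My\rangle+\langle y,Mx\rangle\big)$$
is a semi-inner product. Let $Q$ be the canonical map into the associated Hilbert space. Then $\|Q\|\le1$ and $|\langle u,My\rangle|\le\|u\|\|Qy\|$. The Riesz theorem supplies $P$ with $\|P\|\le1$.

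(b) Let $S$ be the skew part of $M$, so that $\|S\|\le1$. The Hilbert seminorm given by $|x|^2=e(x,x)+\langle x,b\rangle^2$ satisfies $|x|^2\le10$ on $C$.

Suppose that $d\ge n^r$. Divide $\{1,\dots,n^r\}$ repeatedly into $n$ equal consecutive blocks. The block averages of the $v_t$ form a martingale with $r$ orthogonal increments. Hence the $n$ sub-blocks of some block have averages $z_1,\dots,z_n$ of variance at most $10/r$. In particular, $|z_i-z_j|^2\le20n/r$. For $i<j$, the chain property gives
$$\alpha\le\langle z_i-z_j,b\rangle+e(z_i-z_j,z_i)+\langle z_i,Sz_j\rangle\le\sqrt{40n/r}+\langle z_i,Sz_j\rangle.$$
It follows that $\sigma_n(E)\ge\alpha/2$, a contradiction. □

The following known results are needed only in Section 4.

**Lemma 2.3.**

(i) (Kwapień; see [20].) *If $E$ has type 2, there is $\Gamma$ such that every $M:E\to E^*$ with $\|M\|\le1$ has a factorization as in Lemma 2.2(a).*

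(ii) (Haagerup [5], after complexification.) *Let $E$ be the self-adjoint part of a $C^*$-algebra. For each $M:E\to E^*$ with $\|M\|\le1$, there are states $\phi_1,\phi_2$ with $|\langle u,My\rangle|\le8\phi_1(u^2)^{1/2}\phi_2(y^2)^{1/2}$.*

(iii) (Grothendieck, Ghoussoub and Johnson; see [2, Chapter 5].) *If $X$ is a Banach lattice and $X^*$ contains no copy of $c_0$, then every operator $X\to X^*$ is weakly compact.*

(iv) (Local duality [7].) *If $E^*$ has finite cotype, so does the dual of every ultrapower of $E$.*

(v) (Maurey and Pisier, with local reflexivity; see [20].) *If $E^*$ has no finite cotype, then $E$ contains the spaces $\ell_1^N$ uniformly complemented. That is, there is $K\ge1$ such that, for every $N$, there are operators $\iota:\ell_1^N\to E$ and $\pi:E\to\ell_1^N$ with $\pi\iota=I$, $\|\iota\|\le1$ and $\|\pi\|\le K$.*

## 3. Main results

Let $0<\eta\le\varepsilon\le1$. An *$(\varepsilon,\eta,d)$-procedure* names points $v_1,\dots,v_d\in C$ one after another. After naming $v_i$, it receives an answer $a_i\in E^*$ with $\|a_i\|\le3$. It may consult $C$ between answers, and it finally returns $v\in C$. We require that, for every admissible $B$,
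$$\max_i\|a_i-Bv_i\|\le\eta\quad\Longrightarrow\quad V(v,Bv)\le\varepsilon.\tag{3.1}$$
A procedure that finishes early is padded with queries at $0$. One that has not finished after $d$ answers returns $0$.

Given such a procedure, set
$$m=\lceil13d/\eta\rceil,\qquad\theta=1/m,\qquad\delta_i=\theta^{2i-1}\ \ (1\le i\le d),\qquad\gamma=\theta^{2d}.$$

**Algorithm 3.1.** Put $x_0=0$ and run the procedure until it names $v_1$. For $k=0,1,2,\dots$, do the following.

1. Find the least $i_0\in\{1,\dots,d\}$ such that $m^{2(d-i_0)}$ divides $k$. Return the procedure to the moment in its current run at which it has just named $v_{i_0}$.
2. Continue the run. For $i=i_0,\dots,d$, answer $v_i$ by
$$a_i=Ax_k+\frac1{|G_i|}\sum_{t\in G_i}\frac{A\big(q_t+\delta_i(v_i-x_k)\big)-Aq_t}{\delta_i},\tag{3.2}$$
where $G_i=\{\delta_i,2\delta_i,\dots,1\}^{i-1}$ and $q_t=x_k+\sum_{j<i}\delta_jt_j(v_j-x_k)$.
3. With the output $v$ of this run, put $x_{k+1}=x_k+\gamma(v-x_k)$.

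**Remark 3.1.** (1) Since $\sum_i\delta_i+\gamma\le2\theta<1$, all arguments of $A$ lie in $C$. Also $\|a_i\|\le3$, so the algorithm is well defined.

(2) The last line is a damped Newton step. For smooth operators in $\mathbb R^n$, Marcotte and Dussault [15] showed that the Newton direction decreases the gap. Here $A$ need not be differentiable, and its derivatives have no uniform modulus of continuity. We average $A$ only along the directions in use, at rapidly decreasing scales, as in a finite version of lexicographic differentiation [19]. Each answer is renewed before it becomes inaccurate. Each direction is kept long enough for the cost of replacing it to be negligible.

**Theorem 3.2.** *Let $E$ be any Banach space. Consider a problem of class (I) or (L), and an $(\varepsilon,\eta,d)$-procedure for the corresponding admissible maps. After $m^{2d+1}$ steps, Algorithm 3.1 has produced a $3\varepsilon$-solution, using at most $m^{4d^2}$ evaluations of $A$.*

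*Proof.* We argue in three steps. Let $v_1,a_1,\dots,v_d,a_d,v$ be the run at step $k$, and put
$$p_k(x,t)=x+\sum_{j=1}^d\delta_jt_j(v_j-x),\qquad b_k=\int_{[0,1]^d}Ap_k(x_k,t)\,dt,\qquad V_k=V(x_k,b_k).$$
Then $\|b_k\|\le2$ and $\|b_k-Ax_k\|\le2\theta$.

**Step 1.** *All answers in the current run fit one admissible affine map.*

Apply Lemma 2.1 at $x_k$ to the $d+1$ vectors
$$w_j=\delta_j(v_j-x_k)\quad(j\le d),\qquad w_{d+1}=\gamma(v-x_k).$$
With the resulting $M$, the map $By=b_k+M(y-x_k)$ is admissible.

Fix $i\le d$. The answer $a_i$ was last computed at a step $k'$ with $0\le k-k'<m^{2(d-i)}$, and $v_1,\dots,v_i$ have not changed since then. In particular, $\|x_k-x_{k'}\|\le\theta^{2i}=\theta\delta_i$. We pass from formula (2.1) for $M(v_i-x_k)=Mw_i/\delta_i$ to the average in (3.2) by three changes.

- Setting $t_j=0$ for $j>i$ moves each argument of $A$ by at most $\sum_{i<j\le d}\delta_j+\gamma\le2\theta\delta_i$.
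- Rounding $t_j$ up to a multiple of $\delta_i$ for $j<i$ moves it by at most $2\theta\delta_i$.
- Replacing $x_k$ by $x_{k'}$ moves it by at most $\theta\delta_i$.

The difference quotient therefore changes by at most $10\theta$. Since $\|Ax_{k'}-b_k\|\le3\theta$, we get
$$\|a_i-Bv_i\|\le13\theta\le\eta.$$
By (3.1), $V(v,Bv)\le\varepsilon$.

**Step 2.** *The averaged gap contracts, up to small errors.*

By convexity and Step 1,
$$V(x_{k+1},Bx_{k+1})\le(1-\gamma)V_k+\gamma\varepsilon.$$
Formula (2.1) for $w_{d+1}$ gives
$$Bx_{k+1}=b_k+Mw_{d+1}=\int_{[0,1]^d}A\big(p_k(x_k,t)+w_{d+1}\big)\,dt.$$
The argument of $A$ here is within $2\theta\gamma$ of $p_k(x_{k+1},t)$. That point is within $e_k$ of $p_{k+1}(x_{k+1},t)$, where $e_k$ is the sum of the $\delta_i$ for which $v_i$ is replaced at step $k+1$. Hence
$$V_{k+1}\le(1-\gamma)V_k+\gamma(\varepsilon+2\theta)+e_k.\tag{3.3}$$

**Step 3.** *We sum the errors and count the evaluations.*

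Consider $m^{2d}=1/\gamma$ consecutive steps. The point $v_1$ is never replaced. For $i\ge2$, the point $v_i$ is replaced only when $a_{i-1}$ is renewed, which happens $m^{2i-2}$ times. Since $m^{2i-2}\delta_i=\theta$, the $e_k$ add up to at most $(d-1)\theta$. Thus (3.3) yields
$$V_{k+m^{2d}}\le\tfrac12V_k+\varepsilon+(d+1)\theta.$$
We apply this $m$ times, starting from $V_0\le2$. For $k=m^{2d+1}$ we obtain
$$V(x_k,Ax_k)\le2^{1-m}+2\varepsilon+2(d+1)\theta+2\theta\le2\varepsilon+(2d+5)\theta\le3\varepsilon.$$
Each step uses at most $1+2d\,m^{(2d-1)(d-1)}\le m^{(2d-1)(d-1)+1}$ evaluations. The total is at most $m^{2d^2-d+3}\le m^{4d^2}$. □

We next construct a procedure for affine problems. It resembles the double oracle methods for games, whose termination was linked to the absence of large triangular patterns in [4].

Put $\eta=\varepsilon/18$. Let $\Delta_k$ be the probability simplex in $\ell_1^k$, and let $\Lambda_k\subset\Delta_k$ be an $\eta$-net with at most $(3/\eta)^k$ points.

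**Algorithm 3.2.** Put $v_1=0$. After receiving $a_k$, write $v(\lambda)=\sum_i\lambda_iv_i$ and $a(\lambda)=\sum_i\lambda_ia_i$ for $\lambda\in\Delta_k$.

1. For each $\lambda\in\Lambda_k$, find $u_\lambda\in C$ that minimizes $\langle\cdot,a(\lambda)\rangle$ up to $\eta$.
2. If $\langle v(\lambda)-u_\lambda,a(\lambda)\rangle\le\varepsilon-2\eta$ for some $\lambda\in\Lambda_k$, return $v(\lambda)$.
3. Otherwise, let $v_{k+1}$ maximize $\min_{\lambda\in\Delta_k}\langle v(\lambda)-u,a(\lambda)\rangle$ over $u\in W_k=\operatorname{conv}\{u_\lambda:\lambda\in\Lambda_k\}$.

**Lemma 3.3.** *If no admissible map has an $\varepsilon/2$-chain of length $d+1$, then Algorithm 3.2 is an $(\varepsilon,\varepsilon/18,d)$-procedure. It uses at most $d(54/\varepsilon)^d$ linear minimizations, with tolerance $\varepsilon/54$.*

*Proof.* Suppose that the answers are within $\eta$ of the values of an admissible $B$. Then $\|a(\lambda)-Bv(\lambda)\|\le\eta$, so a point returned in line 2 has gap at most $\varepsilon$.

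Suppose that stage $k$ does not stop. Put $P_k=\operatorname{conv}\{v_1,\dots,v_k\}$ and $F(y,u)=\langle y-u,By\rangle$. This function is convex and 4-Lipschitz in $y\in C$, and affine in $u$. Every $y\in P_k$ is within $\eta$ of some $v(\lambda)$ with $\lambda\in\Lambda_k$, and then $F(y,u_\lambda)\ge\varepsilon-7\eta$. By the minimax theorem,
$$\max_{u\in W_k}\min_{y\in P_k}F(y,u)\ge\varepsilon-7\eta.$$
The objective in line 3 differs from this inner minimum by at most $\eta$. Therefore $F(y,v_{k+1})\ge\varepsilon-9\eta=\varepsilon/2$ on $P_k$.

Thus $d$ stages without stopping would give an $\varepsilon/2$-chain of length $d+1$. The count of minimizations follows from the size of the nets, and each functional $a(\lambda)/3$ is 1-Lipschitz. □

We can now answer (Q1).

**Theorem 3.4.** *There is an absolute constant $c$ with the following property. For every Banach space $E$ and every $0<\varepsilon\le1$, Algorithms 3.1 and 3.2 give a method that finds an $\varepsilon$-solution of each problem of class (I) with at most $\exp(\exp(c/\varepsilon))$ evaluations and linear minimizations.*

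*Proof.* By Lemma 2.2(a) with $\Gamma=1$, Lemma 3.3 applies with $d=\lfloor2^{74/\varepsilon}\rfloor$. Theorem 3.2, with $m=\lceil234d/\varepsilon\rceil$, gives a $3\varepsilon$-solution. It uses at most $m^{4d^2}$ evaluations and $m^{2d+1}d(54/\varepsilon)^d$ minimizations. Now replace $\varepsilon$ by $\varepsilon/3$. □

The next theorem answers (Q2).

**Theorem 3.5.** *For a Banach space $E$, with methods as in Definition 1.3, the following are equivalent.*

(i) *Class (L) is uniformly solvable in $E$.*

(ii) *The subclass of (L) with $U=E$ and $Ax=Sx+b$, $S$ skew, is uniformly solvable in $E$.*

(iii) $\sigma_n(E)\to0$.

*Proof.* Clearly (i) implies (ii). If (iii) holds, choose $n$ with $\sigma_n(E)<\varepsilon/4$. By Lemma 2.2(b), Lemma 3.3 applies with $d=n^{\lceil640n/\varepsilon^2\rceil}$. Theorem 3.2 then gives (i).

Suppose that (iii) fails, so that $\sigma_N(E)>\alpha>0$ for all $N$. Consider a method with tolerance $\tau$ and at most $n$ calls. We defeat it with a resisting oracle in the sense of [18].

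Put $h=\lceil1/\tau\rceil$ and $N=1+2^{hn}$. Choose a skew $S$ with $\|S\|\le1$, and $x_1,\dots,x_N$ in the unit ball, such that $\langle x_i,Sx_j\rangle\ge\alpha$ for $i<j$. Define
$$v_i=\tfrac12(x_i-x_1),\qquad Ax=S\big(x+\tfrac12x_1\big),\qquad C_R=\operatorname{conv}\{v_i:i\in R\}.$$
If $1\in R$, then $C_R$ and $A$ form a problem as in (ii). Skewness gives
$$\langle y-v_j,Ay\rangle\ge\alpha/4\qquad\text{for }y\in C_R,\ j>\max R.\tag{3.4}$$

We answer evaluations truthfully. For minimizations we maintain index sets $R$ and $F$ with $\max R<\min F$. Initially $R=\{1\}$ and $F=\{2,\dots,N\}$.

When $\varphi$ is named, put $F_0=F$ and let $F_{l+1}$ be the first half of $F_l$, for $l<h$. The minima $\mu_l$ of $\varphi$ over $C_{R\cup F_l}$ are nondecreasing in $l$, and $\mu_h-\mu_0\le1$. So $\mu_{l+1}-\mu_l\le\tau$ for some $l<h$. We return a minimizer of $\varphi$ over $C_{R\cup F_{l+1}}$, and replace $(R,F)$ by
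$$(R\cup F_{l+1},\ F_l\setminus F_{l+1}).$$

Each call divides $|F|$ by a power of two that is at most $2^h$, so the final $F$ is nonempty. During the run $R$ increases and $R\cup F$ decreases. Hence, for the final $R$ and $F$, all answers are valid both for $C=C_R$ and for $C=C_{R\cup F}$. The first choice forces the output to lie in $C_R$. For the second choice, its gap is then at least $\alpha/4$ by (3.4). Thus (ii) fails. □

The last argument uses the fact that $C$ is accessed only through calls. In many spaces the obstruction remains when $C$ is a known ball.

**Theorem 3.6.** *Suppose that $E$ contains the spaces $\ell_1^N$ uniformly complemented, and let $C=\{x:\|x\|\le1/2\}$. There is $c_E>0$ with the following property. Every deterministic method that knows $C$ and makes $n\ge2$ evaluations, anywhere in $E$, has*

- *gap at least $c_E$ on some affine problem of class (L);*
- *gap at least $c_E/\log^2n$ on some affine problem of class (I).*

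*Proof.* **Step 1.** *We construct a matrix.*

Put $r=n+1$ and $\ell=1+\lceil\log_2r\rceil$. Consider the $\ell$ dyadic partitions of $\{1,\dots,r\}$ into intervals of lengths $1,2,\dots,2^{\ell-1}$, the last interval possibly shorter. Let $Q_{ij}$ count the partitions in which $i$ and $j$ share an interval, and put
$$T_{ij}=\operatorname{sign}(j-i)+\big(1+\operatorname{sign}(j-i)\big)Q_{ij}/\ell.$$
Then $\langle p,Tp\rangle=\ell^{-1}\sum_I(\sum_{i\in I}p_i)^2$, where $I$ runs over the intervals of all these partitions.

Each row of $T$ is bounded by $3$ and has variation at most $6$. Each initial segment is a disjoint union of at most $\ell$ dyadic intervals. Summation by parts therefore gives
$$\|Tp\|_\infty^2\le81\max_j|p_1+\dots+p_j|^2\le81\ell^2\langle p,Tp\rangle.\tag{3.5}$$

**Step 2.** *We place the matrix in $E$ while answering the queries.*

Let $K$ be as in Lemma 2.3(v). Put $\rho=1/(32rK)$ and $D=\lceil rK/\rho\rceil$, and take $\iota,\pi$ for $N=D^r$. Let $x_1,\dots,x_n$ denote the queries and $x_r$ the output. Put $\Omega_0=\{1,\dots,N\}$.

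When $x_k$ is named, divide $\Omega_{k-1}$ into $D$ equal parts. For one part $\Omega_k$, the functional $x\mapsto\sum_{\omega\in\Omega_k}(\pi x)_\omega$ has norm at most $rK/D\le\rho$ on $\operatorname{span}\{x_1,\dots,x_k\}$. This follows by summing over an Auerbach basis of that span. By the Hahn–Banach theorem, some $f_k\in E^*$ within $\rho$ of this functional vanishes at $x_1,\dots,x_k$.

With $f_{r+1}=0$, define $\Pi:E\to\ell_1^r$ and $A:E\to E^*$ by
$$(\Pi x)_i=\langle x,f_i-f_{i+1}\rangle,\qquad Ax=\Pi^*\big(T\Pi x-\tfrac12\mathbf 1\big).$$
For $p=\Pi x_k$ and $i\ge k$, we have $p_i=0$ and $(Tp)_i=-\sum_jp_j$. So $Ax_k$ depends only on $f_1,\dots,f_k$ and can be returned at once.

**Step 3.** *We estimate the gap.*

We have $\|\Pi\|\le K+2r\rho\le2K$. For $\omega\in\Omega_r$, the point $u=\frac12\iota e_\omega\in C$ satisfies $\|\Pi u-\frac12e_r\|_1\le r\rho$. Writing $s=\sum_j(\Pi x_r)_j$, we get
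$$\langle x_r,Ax_r\rangle\ge-\tfrac s2,\qquad\langle u,Ax_r\rangle\le-\tfrac s2-\tfrac14+r\rho\big(3K+\tfrac12\big).$$
Hence the gap is at least $1/8$. The operator $A/(12K^2)$ belongs to class (L). By (3.5), $A/(324K^2\ell^2)$ belongs to class (I). Running the construction with answers scaled in either way proves the theorem. □

**Remark 3.7.** (1) For small $\varepsilon$, the worst case over all Banach spaces for class (I) lies between $\exp(c'/\sqrt\varepsilon)$ and $\exp(\exp(c/\varepsilon))$ calls. We have not closed this gap.

(2) Our conclusions concern the gap, and we do not assert convergence of the iterates. If $C$ is weakly compact, then $\varepsilon_j$-solutions with $\varepsilon_j\to0$ have weak cluster points, and each solves (1.1) by Minty's lemma.

## 4. Deduced results

We first apply Theorem 3.4 to operator equations.

**Theorem 4.1.** *Let $E$ be any Banach space. Let $A$ be 1-inverse-strongly-monotone on the ball $\{\|x\|\le1/2\}$ and have a zero there. For $0<\varepsilon\le1$, a point with $\|Ax\|\le\varepsilon$ can be found with $\exp(\exp(c/\varepsilon^2))$ calls.*

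*Proof.* Take this ball as $C$. If $Az=0$, then $\|A0\|\le1$ and $\|Ax\|^2\le\langle x-z,Ax\rangle\le V(x,Ax)$. □

For Banach lattices, the criterion of Theorem 3.5 takes a familiar form.

**Theorem 4.2.** *Class (L) is uniformly solvable in a Banach lattice $E$ if and only if $E^*$ has finite cotype. The same equivalence holds if $C$ is restricted to be the known ball $\{\|x\|\le1/2\}$.*

*Proof.* If $E^*$ has no finite cotype, apply Lemma 2.3(v) and Theorem 3.6.

Suppose that $E^*$ has finite cotype but $\sigma_n(E)>\alpha>0$ for all $n$. Taking ultraproducts, we obtain a bounded skew operator $S$ on an ultrapower $X$ of $E$ and a bounded sequence $(x_i)$ in $X$. They satisfy $\langle x_i,Sx_j\rangle\ge\alpha$ for $i<j$, and $\langle x_i,Sx_j\rangle\le-\alpha$ for $i>j$. By Grothendieck's double limit criterion, $S$ is not weakly compact. Since $X$ is a Banach lattice, this contradicts Lemma 2.3(iii) and (iv). Hence Theorem 3.5 applies. □

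Reflexivity is thus neither necessary nor sufficient. Class (L) is uniformly solvable in $c_0$ and in $(\bigoplus_N\ell_\infty^N)_{\ell_2}$, but not in the reflexive space $(\bigoplus_N\ell_1^N)_{\ell_2}$.

**Theorem 4.3.** *Let $0<\varepsilon\le1$.*

(a) *Suppose that $E$ has type 2 or is the self-adjoint part of a unital $C^*$-algebra. Then an $\varepsilon$-solution of every problem of class (L) can be found with $\exp(\exp(c_E/\varepsilon))$ calls.*

(b) *In the $C^*$-algebra case, if $C$ is known, then $\exp(c\,\varepsilon^{-17})$ evaluations suffice, with $c$ absolute. In particular, this holds for Hermitian matrices under the operator norm, independently of their size.*

*Proof.* (a) Repeat the proof of Theorem 3.4, with $\Gamma$ from Lemma 2.3(i) or (ii).

(b) By Theorem 3.2, it suffices to construct an $(\varepsilon,\varepsilon/8,d)$-procedure with $d=O(\varepsilon^{-8})$. For $a\in E^*$, let $|a|=a_++a_-$ be given by the Jordan decomposition. By Lemma 2.3(ii) and the Cauchy–Schwarz inequality for $|B0|$, every admissible $B$ has a positive functional $\phi$ with
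$$\langle x,Bv\rangle^2\le\phi(x^2)\qquad(x\in E,\ v\in C)\tag{4.1}$$
and $\|\phi\|\le\kappa$, where $\kappa$ is absolute. Put $r=\lfloor32\kappa/\varepsilon^2\rfloor+1$ and $\delta=\varepsilon/(32\sqrt r)$.

The procedure starts with $v_1=0$ and the functional $\psi=0$. After receiving $a_k$, it forms
$$D_k=\{u\in C:\langle v_i-u,a_i\rangle\ge\varepsilon/2\text{ for }i\le k\}.$$

- If $D_k$ is empty, separation in $\mathbb R^k$ gives $\lambda\in\Delta_k$ with $\sum_i\lambda_i\langle v_i-u,a_i\rangle\le\varepsilon/2$ on $C$. The procedure returns $v(\lambda)$.
- Otherwise it chooses $v_{k+1}\in D_k$ minimizing $\psi(u^2)$ up to $\delta^2/8$. If $\psi((v_k-v_{k+1})^2)<\delta^2$, we call the stage *short*, and $\psi$ is replaced by $\psi+|a_k|$.

Assume that the answers are within $\varepsilon/8$ of the values of an admissible $B$. By convexity, a returned point has gap at most $\varepsilon$. It remains to count the stages.

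We claim that fewer than $r$ stages are short. The argument is a quantitative form of the orthogonalization behind Akemann's weak compactness criterion [1]. Suppose that there are $r$ short stages. At the $j$-th of them, write $y_j=v_k-v_{k+1}$ and $c_j=a_k$. Then $\|y_j\|\le1$, $\langle y_j,c_j\rangle\ge\varepsilon/2$, and $|c_i|(y_j^2)<\delta^2$ for $i<j$. Put
$$s_i=\sum_{i<j\le r}y_j^2,\qquad h_i=(1+s_i)^{-1},\qquad z_i=h_iy_ih_i.$$
Apply the inequality $1-(1+t)^{-1}\ge t/2$, valid on $[0,1]$, to $h_i^{1/2}y_i^2h_i^{1/2}$. This gives
$$z_i^2\le h_iy_i^2h_i\le2(h_i-h_{i-1}),\qquad\text{so}\qquad\sum_{i=1}^rz_i^2\le2.$$
Also $y_i-z_i=(1-h_i)y_i+h_iy_i(1-h_i)$ and $(1-h_i)^2\le s_i$. By the Cauchy–Schwarz inequality,
$$|\langle y_i-z_i,c_i\rangle|\le2(3r\delta^2)^{1/2}\le\varepsilon/8.$$
Since $\|z_i\|\le1$ and $c_i$ is within $\varepsilon/8$ of a value of $B$, inequality (4.1) gives $\phi(z_i^2)\ge\varepsilon^2/16$. Summing, we get $r\varepsilon^2/16\le2\kappa$, contrary to the choice of $r$. This proves the claim.

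It follows that $\|\psi\|\le3r$ throughout. If stages $k-1$ and $k$ both continue and neither is short, they use the same $\psi$, and the parallelogram law gives
$$\inf_{u\in D_k}\psi(u^2)\ge\inf_{u\in D_{k-1}}\psi(u^2)+\delta^2/4.$$
So at most $1+12r/\delta^2$ such stages can occur in succession. The total number of stages is $O(r^2/\delta^2)=O(\varepsilon^{-8})$. □

## References

[1] C.A. Akemann, *The dual space of an operator algebra*, Trans. Amer. Math. Soc., **126** (1967), 286–302.

[2] C.D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, 2006.

[3] I. Anagnostides, I. Panageas and J. Yan, *On the role of geometry in solving variational inequalities*, arXiv:2611.04151 (2026).

[4] A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson, *Online learning and solving infinite games with an ERM oracle*, Proc. 36th Conference on Learning Theory, 2023.

[5] U. Haagerup, *The Grothendieck inequality for bilinear forms on C\*-algebras*, Adv. Math., **56** (1985), 93–116.

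[6] T. Harks, *Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes*, arXiv:2610.17127 (2026).

[7] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math., **313** (1980), 72–104.

[8] M. Hough, *Convergence of the Frank–Wolfe algorithm for monotone variational inequalities*, arXiv:2603.12104 (2026).

[9] H. Iiduka and W. Takahashi, *Weak convergence of a projection algorithm for variational inequalities in a Banach space*, J. Math. Anal. Appl., **339** (2008), 668–679.

[10] R.C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies, **69** (1972), 159–175.

[11] A. Juditsky and A. Nemirovski, *Solving variational inequalities with monotone operators on domains given by linear minimization oracles*, Math. Program., **156** (2016), 221–256.

[12] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., **34** (1970), 43–68.

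[13] J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J., **11** (1964), 263–287.

[14] Y. Liu and Y. Cui, *A modified gradient projection algorithm for variational inequalities and relatively nonexpansive mappings in Banach spaces*, Nonlinear Funct. Anal. Appl., **22** (2017), 433–448.

[15] P. Marcotte and J.-P. Dussault, *A note on a globally convergent Newton method for solving monotone variational inequalities*, Oper. Res. Lett., **6** (1987), 35–42.

[16] K. Nakajo, *Strong convergence for gradient projection method and relatively nonexpansive mappings in Banach spaces*, Appl. Math. Comput., **271** (2015), 251–258.

[17] A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15** (2004), 229–251.

[18] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

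[19] Yu. Nesterov, *Lexicographic differentiation of nonsmooth functions*, Math. Program., **104** (2005), 669–700.

[20] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conference Series 60, Amer. Math. Soc., 1986.

[21] N. Srebro, K. Sridharan and A. Tewari, *On the universality of online mirror descent*, Advances in Neural Information Processing Systems 24, 2011.
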